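# How Much Uncertainty Can the Midpoints Miss? Sharp Bounds for Set Membership Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Set Membership Global Optimization (SMGO) explores a polytope by sampling where the upper and lower Lipschitz bounds on the cost are farthest apart. To keep this step cheap, it inspects only the midpoints of pairs of earlier samples. This paper determines how much uncertainty can escape that inspection. For $n$ samples in dimension $D$ and overestimation parameter $\mu>1$, the worst-case ratio between the largest uncertainty in the polytope and the largest one at a midpoint is

$$\frac{\mu}{\sqrt{\mu^2-1}}\,\min\{\log_2 D,\ \log_2\log_2 n-\log_2\log_2\log_2\log_2 n\}+O_\mu(1).$$

The same law governs the fill distance and the optimality gap, and inspecting entire segments does not improve it. The proof rests on a dimension-free bound for approximately convex sets in terms of their cardinality, which is sharp up to an additive constant. A computable bound on the optimality gap and a convergence rate for SMGO follow.

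## 1. Introduction

When each evaluation of a cost function requires an experiment or a long simulation, it pays to choose the next test point carefully. For a Lipschitz cost, the data give an upper and a lower bound at every point [2], and their difference measures what is still unknown there. Optimizing these bounds, however, is itself a non-convex problem, whose exact solution involves weighted Voronoi diagrams.

Lipschitz-based methods handle this inner problem in different ways. The Piyavskii–Shubert algorithm solves it globally, which gives strong regret bounds at a high cost per iteration [3]. LIPO replaces it by random sampling [4]. Partition-based methods bound the cost cell by cell, and the number of evaluations needed to certify a solution is studied in [5, 6].

SMGO, due to Sabug, Ruiz and Fagiano [1], lets the data generate the candidates: its exploration mode maximizes the uncertainty over the midpoints of pairs of samples. Its successor SMGO-Δ [7] adds further points on the same segments and along the coordinate directions. The convergence results of [1, 7] are qualitative, and the optimality gap bound of [1] still requires the Voronoi diagram. This leaves a basic question: *if the uncertainty is small at all midpoints, how large can it be elsewhere?*

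The closest earlier results are geometric. A set is *approximately convex* if each midpoint of two of its points lies within distance 1 of it. Dilworth, Howard and Roberts [8], improving on Casini and Papini, found the largest possible distance from such a set in Euclidean $\mathbb R^D$ to a point of its convex hull. For $D\ge2$ it is $\kappa(D-1)$, where

$$\kappa(j)=\lfloor\log_2j\rfloor+1+j\,2^{-\lfloor\log_2j\rfloor}.$$

Bounds logarithmic in the diameter are given in [9]. These results involve neither the number of points nor function values, and both turn out to change the answer.

The contributions of this paper are the following:

- The convex hull of an approximately convex set of $n$ points lies within $\log_2\log_2n-\log_2\log_2\log_2\log_2n+O(1)$ of the set, in every Euclidean dimension. This is sharp.
- The midpoint uncertainty is turned into bounds on the fill distance, the global uncertainty and the optimality gap. Combining [1, Lemma 4] with [8] gives the leading term $\log_2D/(\mu-1)$. Here its coefficient is reduced to the optimal $1/\sqrt{\mu^2-1}$, and $\log_2D$ can be replaced by the above function of $n$.
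- SMGO with a positive exploitation parameter is shown to have optimality gap $O(N^{-1/D})$ after $N$ evaluations.
- Test problems are constructed that attain the three bounds simultaneously, up to an additive term depending only on $\mu$.

Section 2 states the problem, and Section 3 reduces it to a geometric one. The upper bounds are proved in Section 4, and their use is discussed in Section 5. Section 6 gives the matching lower bounds, and Section 7 concludes.

## 2. Problem Statement

Throughout, $\log=\log_2$, the norm is Euclidean unless stated otherwise, and $d(x,Y)$ is the distance from $x$ to $Y$. The letter $C$ denotes positive absolute constants, which may change between occurrences.

Let $\mathcal X\subset\mathbb R^D$ be a compact convex polytope, and let $X\subset\mathcal X$ be a finite set on which a cost $f_o$ has been evaluated without noise. The setting is that of [1].

**Assumption 1.** The function $f_o$ is Lipschitz continuous on $\mathcal X$, with constant $\gamma_o$.

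**Assumption 2.** The set $X$ contains the vertices of $\mathcal X$, and the estimate

$$\gamma=\max_{a\ne b\in X}\frac{|f_o(a)-f_o(b)|}{\|a-b\|}$$

is positive.

For $\mu>1$, the Set Membership bounds and the uncertainty are

$$\overline z(x)=\min_{a\in X}\big(f_o(a)+\mu\gamma\|x-a\|\big),\qquad \underline z(x)=\max_{b\in X}\big(f_o(b)-\mu\gamma\|x-b\|\big),\qquad \lambda=\overline z-\underline z .$$

It is not assumed that $\mu\gamma\ge\gamma_o$. The exploration mode computes

$$\Lambda=\max_{a,b\in X}\lambda\Big(\frac{a+b}2\Big),\qquad\text{and we put}\quad \varepsilon=\frac{\Lambda}{2\gamma}.$$

The quantities one would like to know are the fill distance, the global uncertainty and the optimality gap:

$$h=\max_{x\in\mathcal X}d(x,X),\qquad \lambda_{\max}=\max_{x\in\mathcal X}\lambda(x),\qquad \delta=\min_Xf_o-\min_{\mathcal X}f_o .$$

Using the nearest sample gives

$$\lambda(x)\le2\mu\gamma\,d(x,X),\qquad \lambda_{\max}\le2\mu\gamma h,\qquad \delta\le\gamma_oh. \tag{1}$$

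**Problem 1.** Fix $\mu>1$, $D\ge1$ and $n\ge16$. Over all instances of dimension at most $D$ with at most $n$ samples, determine

$$F_h=\sup\frac h\varepsilon,\qquad F_\lambda=\sup\frac{\lambda_{\max}}{\mu\Lambda},\qquad F_\delta=\sup\frac{\delta}{\gamma_o\varepsilon}.$$

By (1), $F_\lambda$ and $F_\delta$ are at most $F_h$. The answer will be expressed through

$$K=\frac1{\sqrt{\mu^2-1}},\qquad \Gamma=\mu K=\sqrt{1+K^2},$$

$$\ell(n)=\log\log n-\log\log\log\log n,\qquad \Psi=\min\{\log D,\ \ell(n)\}.$$

## 3. From Midpoint Uncertainty to Approximate Convexity

Set

$$\beta=K\varepsilon,\qquad \tau=\frac{\varepsilon}{\mu-1},$$

so that $\beta\le\tau$. A midpoint can be as far as $\tau$ from every sample. Nevertheless, it can be replaced by a *random* sample with bias at most $\beta$.

**Lemma 1.** *If $\lambda(x)\le\Lambda$, there is a random point $Z$ of $X$ with $\|\mathbb EZ-x\|\le\beta$ and $\mathbb E\|Z-x\|^2\le\tau^2$.*

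*Proof.* Let $a,b$ attain $\overline z(x),\underline z(x)$. Put $r=\|x-a\|$, $s=\|x-b\|$, $w=r+s$ and $c=\|a-b\|\le w$. If $w=0$, take $Z=x$. Otherwise, $f_o(a)-f_o(b)\ge-\gamma c$ gives

$$(\mu-1)w\le\mu w-c\le2\varepsilon .$$

Let $Z=a$ with probability $s/w$, and $Z=b$ with probability $r/w$. Then $\mathbb E\|Z-x\|^2=rs\le w^2/4\le\tau^2$. Subtracting $\mathbb E\|Z-\mathbb EZ\|^2=rsc^2/w^2$ yields

$$\|\mathbb EZ-x\|^2=rs\Big(1-\frac{c^2}{w^2}\Big)\le\frac{w^2-c^2}4=\frac{(\mu w-c)^2-(w-\mu c)^2}{4(\mu^2-1)}\le\beta^2.\qquad\blacksquare$$

In particular $\varepsilon>0$, because the midpoint of a closest pair of samples is not a sample.

Write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$ and $\sigma=\sqrt2\,\tau+4\beta$. Define the compact set

$$\widehat X=\{\mathbb EZ:\ Z\text{ is a random point of }X,\ \operatorname{Var}Z\le\sigma^2\}.$$

Then $X\subset\widehat X\subset\mathcal X$, and each point of $\widehat X$ is within $\sigma$ of $X$.

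**Lemma 2.** *The set $\beta^{-1}\widehat X$ is approximately convex.*

*Proof.* Represent $y,y'\in\widehat X$ by independent $Z,Z'$. Their midpoint $U$ has $\operatorname{Var}U\le\sigma^2/2$. Given $U$, draw $Z''$ by Lemma 1. Then $\|\mathbb E[Z''|U]-U\|\le\beta$, so $\mathbb EZ''$ is within $\beta$ of $(y+y')/2$. Moreover,

$$\operatorname{Var}Z''=\operatorname{Var}\mathbb E[Z''|U]+\mathbb E\operatorname{Var}(Z''|U)\le\Big(\frac\sigma{\sqrt2}+\beta\Big)^2+\tau^2\le(\tau+4\beta)^2+\tau^2\le\sigma^2 .$$

Hence $\mathbb EZ''\in\widehat X$. ∎

## 4. Theoretical Properties

### 4.1 Approximately convex sets covered by few balls

In this subsection, $Y\subset\mathbb R^D$ is compact, approximately convex, and covered by $n\ge16$ balls of radius $R\ge1$. Three lemmas are needed.

The first is known in sharper forms [8], and is essentially the Knuth–Yao bound on the depth of a sampling tree [10]. It holds in any norm. For a probability vector $q$, write $\operatorname{Ent}(q)=\sum_iq_i\log(1/q_i)$.

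**Lemma 3.** *For $y_i\in Y$, one has $d\big(\sum_iq_iy_i,Y\big)\le\operatorname{Ent}(q)+3$.*

*Proof.* Passing to nearest points shows that

$$d\Big(\frac{x+x'}2,Y\Big)\le\frac{d(x,Y)+d(x',Y)}2+1. \tag{2}$$

By continuity, assume that each $q_i$ is a finite sum of distinct powers $2^{-k}$. All these powers sum to one, so they can be placed at the leaves of a full binary tree, with $2^{-k}$ at depth $k$. By (2), the distance is at most the sum of $k2^{-k}$ over the leaves. If $2^{-j}\le q_i<2^{1-j}$, the leaves of $q_i$ contribute at most

$$jq_i+\sum_{k\ge j}(k-j)2^{-k}\le(j+2)q_i\le q_i\big(\log(1/q_i)+3\big).\qquad\blacksquare$$

The second lemma shows that $Y$ has only about $\log n$ long directions. Trading the diameter for the logarithm of a covering number is an idea of Milman and Szarek [11], who used it to estimate mean widths of convex hulls.

**Lemma 4.** *For every power of two $m$, the set $Y$ lies within distance $3600\,R\sqrt m\,n^{2/m}$ of an affine subspace of dimension less than $m$.*

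*Proof.* Choose a power of two $r$ with $300n^{2/m}<r\le600n^{2/m}$. If the claim fails, there are $y_0,\dots,y_m\in Y$ such that each $y_j$, $j\ge1$, is farther than $6Rr\sqrt m$ from the affine hull of its predecessors.

Label the $mr$ leaves of a complete binary tree independently. For each $j\ge1$, exactly $r$ leaves receive a label uniform on $\{y_0,y_j\}$. The average label is

$$S=y_0+\frac1{mr}\sum_{j=1}^mB_j(y_j-y_0),$$

with independent $B_j\sim\operatorname{Bin}(r,1/2)$. Label each internal node by a point of $Y$ nearest to the midpoint of its children's labels, breaking ties by a fixed rule. Let $Z\in Y$ be the root label.

The rounding errors at depth $i$ are $2^i$ independent vectors of norm at most 1, and $Z-S$ is the sum over $i$ of their averages. Therefore

$$\sqrt{\operatorname{Var}(Z-S)}\le\sum_{i\ge0}2^{-i/2}<3.5 .$$

With probability at least $1/2$, the vector $Z-S$ is within 5 of its mean. Since $Z$ lies in one of $n$ balls of radius $R$, some fixed point $c$ satisfies

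$$\mathbb P(\|S-c\|\le6R)\ge\frac1{2n}. \tag{3}$$

Put $a=6R/\sqrt m$. In the Gram–Schmidt basis of the vectors $y_j-y_0$, the $j$th coordinate of $S-c$ is $a_jB_j$ plus a function of $B_{j+1},\dots,B_m$, where $a_j\ge a$. Each value of $B_j$ has probability at most $r^{-1/2}$, and $\sum_{k\in\mathbb Z}e^{-(k-t)^2}<3$ for all real $t$. Integrating over $B_1,B_2,\dots$ in this order, and using (3), we get

$$\frac{e^{-m}}{2n}\le\mathbb E\exp\big(-\|S-c\|^2/a^2\big)\le\Big(\frac3{\sqrt r}\Big)^m .$$

Thus $r\le36e^2n^{2/m}<300n^{2/m}$, a contradiction. ∎

The third lemma shortens a convex combination while keeping the displacement nearly orthogonal to prescribed vectors. The use of discrepancy to shorten convex combinations is standard; see [13]. We rely on the following result.

> **Partial coloring theorem** (Lovett and Meka [12, Theorem 4]). Let $v_j\in\mathbb R^N$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le N/16$. Then some $\xi\in[-1,1]^N$ has at least $N/2$ entries equal to $\pm1$ and satisfies $|\langle\xi,v_j\rangle|\le c_j\|v_j\|$ for all $j$.

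The tolerance on the entries allowed in [12] has been removed here by compactness.

**Lemma 5.** *Suppose that finitely many points $y_i$ lie within distance $\rho$ of an affine subspace $W$ of dimension less than $m$. Let $p$ be in their convex hull, and let $\mathcal E$ be a finite nonempty subset of the unit ball. Then some convex combination $q$ of at most $200m$ of the points satisfies*

$$\|q-p\|\le\frac{C\rho}{\sqrt m},\qquad \max_{e\in\mathcal E}|\langle e,q-p\rangle|\le\frac{C\rho\sqrt{\ln|\mathcal E|}}{m}.$$

*Proof.* Write $y_i=w_i+r_i$ with $w_i\in W$ and $\|r_i\|\le\rho$. Suppose that the current combination has $M>200m$ positive weights $\nu_i$. The set $I=\{i:0<\nu_i\le2/M\}$ has at least $M/2$ elements.

The matrix $G$ with columns $\nu_ir_i$, $i\in I$, has squared Frobenius norm at most $2\rho^2/M$. Removing its leading singular directions gives an orthogonal projection $\Pi$ of $\mathbb R^I$, of corank at most $M/100$, with $\|G\Pi\|\le15\rho/M$.

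Apply the partial coloring theorem in $\mathbb R^I$. With threshold zero, impose

$$\Pi\xi=\xi,\qquad \sum_{i\in I}\nu_i\xi_i=0,\qquad \sum_{i\in I}\nu_i\xi_iw_i=0 .$$

These amount to at most $M/100+m$ linear equations. Give the vectors $\Pi G^\top e$, $e\in\mathcal E$, the threshold $4\sqrt{\ln|\mathcal E|}$. The hypothesis holds because $M/100+m+1\le M/50\le|I|/16$.

After changing the sign of $\xi$ if necessary, at least $M/8$ of its entries equal $-1$. Replace $\nu_i$ by $\nu_i(1+\xi_i)$ for $i\in I$. The result is a convex combination of at most $7M/8$ points, displaced by $G\Pi\xi$, and

$$\|G\Pi\xi\|\le\frac{15\rho}{\sqrt M},\qquad |\langle e,G\Pi\xi\rangle|\le\frac{60\rho\sqrt{\ln|\mathcal E|}}M .$$

Repeat until $M\le200m$, and sum the two geometric series. ∎

**Theorem 1.** *Every $p\in\operatorname{conv}Y$ satisfies $d(p,Y)\le\ell(n)+CR$.*

*Proof.* Put $J=\lceil\log\log n\rceil$ and $k=2^J$, so that $\ell(n)=J-\log\log J+O(1)$ and $n^{2/k}\le4$.

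*Step 1: reduction to $O(\log n)$ points.* Apply Lemmas 4 and 5 with $m=k$ and $\mathcal E=\{0\}$. They give points $y_1,\dots,y_M\in Y$, where $M=200k$ and repetitions are allowed, and a point $p'$ in their convex hull with $\|p-p'\|\le CR$. Lemma 3 yields $d(p,Y)\le J+CR$.

This proves the claim if $J$ is bounded or $R\ge\log\log J$. From now on, $J$ is larger than a suitable absolute constant and $R<\log\log J$.

We shorten the combination once more. The displacement will be too large for the triangle inequality, so we make it nearly orthogonal to the bulk of the rounding error.

*Step 2: listing the possible errors.* Split $\{1,\dots,M\}$ into $L=J^3$ blocks of size at most $2M/L$. Consider a block $B$ and a nonzero vector $\omega\in[0,1]^B$ whose entries are multiples of $1/(MJ)$. Let $b(B,\omega)$ be the vector from $\sum\omega_iy_i/\sum\omega_i$ to a nearest point of $Y$. By Lemma 3,

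$$\|b(B,\omega)\|\le\log|\operatorname{supp}\omega|+3\le\log M+3\le2J. \tag{4}$$

Let $\mathcal E$ consist of all the vectors $b(B,\omega)/(2J)$. Then

$$\ln|\mathcal E|\le\ln L+\frac{2M}L\ln(MJ+1)\le\frac{Ck}{J^2}.$$

Let $m$ be the least power of two with $m\ge20k/\log J$. Since $n^{2/m}\le J^{1/10}$, Lemma 4 allows $\rho=CR\sqrt m\,J^{1/10}$ in Lemma 5. We obtain $q=\sum q_iy_i$, with at most $200m$ positive weights, such that $v=q-p'$ satisfies

$$\|v\|\le CRJ^{1/10}\le J^{1/5},\qquad |\langle b(B,\omega),v\rangle|\le CRJ^{1/10}\sqrt{k/m}\le J^{1/5} \tag{5}$$

for all $(B,\omega)$.

*Step 3: rounding $q$ to $Y$.* Round each $q_i$ down to a multiple of $1/(MJ)$. Let $\omega_B$ be the rounded weights in block $B$, with total mass $\theta_B$ and $s_B$ nonzero entries. The discarded weights form one more group, of mass $\theta_0\le1/J$. Groups of mass zero are omitted.

Move the weighted mean of each group to a nearest point of $Y$. This displaces $q$ by $b+\theta_0b_0$, where

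$$b=\sum_B\theta_B\,b(B,\omega_B),$$

and $\|\theta_0b_0\|\le2$ by Lemma 3. The new point is a combination of points of $Y$ with weights $\theta$. By Lemma 3 again, it can be moved into $Y$ by a vector $b'$ with

$$\|b'\|\le\operatorname{Ent}(\theta)+3\le\log(L+1)+3 .$$

By (4) and the concavity of the logarithm,

$$\|b\|+\|b'\|\le\theta_0\log\frac1{\theta_0}+\sum_B\theta_B\log\frac{s_B}{\theta_B}+6\le\log(200m+1)+6=:Q .$$

Here $J/2\le Q\le J-\log\log J+C$. Expanding the square and using (5),

$$\|b+b'+v\|^2\le Q^2+2J^{1/5}+2\big(\log(L+1)+3\big)J^{1/5}+J^{2/5}\le Q^2+J\le(Q+1)^2 .$$

Since $p'+v+b+\theta_0b_0+b'\in Y$, it follows that $d(p,Y)\le Q+3+CR$. ∎

### 4.2 Fill distance and optimality gap

**Theorem 2.** *Under Assumptions 1 and 2, if $|X|\le n$ and $n\ge16$, then*

$$h\le\varepsilon\left(\frac{\log(D+1)+7}{\sqrt{\mu^2-1}}+\frac{\sqrt2}{\mu-1}\right) \tag{6}$$

*and*

$$h\le\varepsilon\left(\frac{\ell(n)}{\sqrt{\mu^2-1}}+\frac C{\mu-1}\right). \tag{7}$$

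*Multiplying either right-hand side by $\gamma_o$ gives a bound on $\delta$, and multiplying it by $2\mu\gamma$ gives a bound on $\lambda_{\max}$.*

*Proof.* By Lemma 2, $Y=\beta^{-1}\widehat X$ is approximately convex. It is covered by $n$ balls of radius $R=\sigma/\beta\ge1$. By Assumption 2, $\operatorname{conv}\widehat X=\mathcal X$.

For $p\in\mathcal X$ we have $d(p,X)\le d(p,\widehat X)+\sigma$. Carathéodory's theorem and Lemma 3 give $d(p,\widehat X)\le\beta(\log(D+1)+3)$, which proves (6). Theorem 1 gives $d(p,\widehat X)\le\beta\ell(n)+C\sigma$, which proves (7) because $\sigma\le6\tau$. The last statement follows from (1). ∎

### 4.3 Convergence rate of SMGO

At each iteration, SMGO accepts its exploitation candidate $x$ only if

$$\underline z(x)\le\min_Xf_o-\alpha\gamma, \tag{8}$$

where $\alpha$ is the exploitation parameter. Otherwise it samples a midpoint attaining $\Lambda$. Let $P(r)$ be the largest number of points of $\mathcal X$ with mutual distances at least $r$.

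**Corollary 1.** *Let Assumptions 1 and 2 hold for the $n_0$ initial samples, and let $0<r\le\alpha/\mu$. After $N\ge n_0+P(r)$ evaluations in total,*

$$\delta\le\gamma_o\,r\left(\Gamma\big(\log(D+1)+7\big)+\frac{\sqrt2\,\mu}{\mu-1}\right).$$

*In particular, $\delta=O(N^{-1/D})$ whenever $\alpha>0$.*

*Proof.* Among the first $P(r)+1$ points selected, some $x$ is closer than $r$ to the set $X$ of earlier samples. Since $\underline z(x)\ge\min_Xf_o-\mu\gamma\,d(x,X)$, condition (8) would force $d(x,X)\ge\alpha/\mu\ge r$. So $x$ is an exploration point, and (1) gives $\varepsilon<\mu r$ at that iteration.

Apply (6) there, and note that $\delta$ never increases. The rate follows from $P(r)\le(1+2\operatorname{diam}\mathcal X/r)^D$. ∎

This is the minimax order for Lipschitz functions [4].

## 5. Computational Aspects

### 5.1 On the cost and size of the bounds

The exploration mode already computes $\Lambda$, so evaluating (6) costs nothing further. The bound on $h$ is observable, while the bound on $\delta$ also needs an upper bound on $\gamma_o$.

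For the value $\mu=1.025$ used in [1], the coefficient of $\log D$ falls from $40$ to $40/9$. For $D=10$, the bound $\kappa(D-1)\tau$ obtained from [1, 8] is $205\varepsilon$, whereas (6) gives less than $104\varepsilon$. The constant obtained in (7) is large, so (6) is the one to use numerically.

### 5.2 On the shape of the search set

Problem 1 ranges over all polytopes, and particular shapes can behave better. In a box, every point is the midpoint of a vertex and another point of the box. Replacing the latter by its nearest sample gives $h\le h/2+\tau$, hence $h\le2\tau$ in every dimension. Section 6 shows that the full growth already occurs on the product of a simplex and a triangle.

### 5.3 On other norms

The order $\log\log n$ in Theorem 1 does not depend on the Euclidean structure.

**Proposition 1.** *If $Y$ is an approximately convex set of $n\ge16$ points in any normed space, then $d(p,Y)\le3\log\log n+2\log\log\log n+C$ for all $p\in\operatorname{conv}Y$.*

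*Proof.* Let $m$ be the least power of two with $2^m>n$, and put $\rho=2m\log m$. Suppose that $y_0,\dots,y_m\in Y$, with each $y_j$, $j\ge1$, farther than $\rho$ from the affine hull of its predecessors. The $2^m$ points $y_0+m^{-1}\sum_{j\in I}(y_j-y_0)$, $I\subset\{1,\dots,m\}$, are then more than $2\log m$ apart. By (2), each is within $\log m$ of $Y$, contradicting $2^m>n$. So $Y$ is within $\rho$ of an affine subspace of dimension less than $m$.

For each $y\in Y$, choose a norm-one functional $\phi_y$ with $\phi_y(y-p)=\|y-p\|$. Run the proof of Lemma 5 without $\Pi$, using the $n$ vectors $(\nu_i\phi_y(r_i))_{i\in I}$ with threshold $4\sqrt{\ln n}$. Each step changes every $\phi_y$ by at most $4\rho\sqrt{2\ln n/M}$. Stop when $M\le M_0=\max\{200m,\rho^2\ln n\}$.

The resulting point $q$ has $|\phi_y(q-p)|\le C$ for all $y$. Hence $d(p,Y)\le d(q,Y)+C\le\log M_0+C$ by Lemma 3. ∎

## 6. Worst-Case Test Problems

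Graphs of the entropy function are the standard examples of badly non-convex, approximately convex sets [8, 9]. The construction below adds a coordinate along which the cost has maximal slope, which lowers the uncertainty on the segments. It also flattens the entropy near the barycenter, where the minimizer is hidden.

### 6.1 Test parameters

Let $m\ge38\Gamma^2$ be an integer. Let $\Delta\subset\mathbb R^m$ be the probability simplex, with vertices $e_i$ and barycenter $u$. Define

$$\zeta=\frac{18\Gamma^2}m,\qquad \varphi(t)=\sum_{i=1}^mt_i\log\frac{1+\zeta}{t_i+\zeta},\qquad H=\varphi(u).$$

Then $\varphi\ge0$ on $\Delta$, $\varphi(e_i)=0$, and

$$1\le\log\frac m{19\Gamma^2}\le H\le\log m. \tag{9}$$

**Lemma 6.** *(i) For $t\in\Delta$, one has $0\le H-\varphi(t)\le2\|t-u\|^2/\zeta$.*

*(ii) Let $t=a_1t^1+a_2t^2$ be a convex combination of points of $\Delta$. Then $\varphi(t)-a_1\varphi(t^1)-a_2\varphi(t^2)$ is at most $1$. It is at most $1/\Gamma$ if $\|t-u\|^2\le1/m$.*

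*Proof.* The Hessian of $\varphi$ is diagonal, with entries in $[-2/(\zeta\ln2),0]$, and the gradient at $u$ is normal to $\Delta$. This gives (i).

The difference in (ii) equals

$$\sum_{j=1}^2a_j\sum_it^j_i\log\frac{t^j_i+\zeta}{t_i+\zeta}.$$

Each ratio is at most $1/a_j$, so the sum is at most $\operatorname{Ent}(a_1,a_2)\le1$.

Each ratio is also at most $1+t_i^j/\zeta$. Jensen's inequality, together with $\log(1+x^2)\le3x/2$ and $a_j\|t^j\|\le\|t\|$, bounds the sum by

$$\sum_ja_j\log\big(1+\|t^j\|^2/\zeta\big)\le3\|t\|/\sqrt\zeta .$$

If $\|t-u\|^2\le1/m$, then $\|t\|^2\le2/m$ and this is at most $1/\Gamma$. ∎

Put $A=3\Gamma H\sqrt m$. The search set is the $(m+1)$-dimensional polytope

$$\mathcal X=\{x=(At,y,s):\ t\in\Delta,\ 0\le y\le H,\ |s|\le Ky\}.$$

Samples will be taken from $T=\{x\in\mathcal X:y\ge\varphi(t)\}$, which contains all $3m$ vertices. With $p=(Au,0,0)\in\mathcal X$, the cost is

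$$f_o(x)=\min\{\|x-p\|-H,\ s+KH\}.$$

Let $\eta=1/(2\Gamma H)$. Partition the ambient space into grid cells with side $\eta/(2\sqrt m)$ in the first $m$ coordinates and $\eta/2$ in the last two. Each cell has diameter at most $\eta$. Let $X$ consist of the vertices of $\mathcal X$ and one point of $T$ from each cell that meets $T$.

The first $m$ indices of such a cell are nonnegative integers with sum at most $2A\sqrt m/\eta=12\Gamma^2H^2m$. There are at most $(13e\Gamma^2H^2)^m$ choices for them, and at most $C\Gamma^4H^4$ for the other two indices. Hence, for an absolute constant $C_1\ge1$,

$$|X|\le(2\Gamma H)^{C_1m}. \tag{10}$$

### 6.2 Sharpness of the bounds

**Lemma 7.** *This instance has $\gamma=\gamma_o=1$, $h\ge H$, $\delta\ge H$ and $\lambda_{\max}\ge2\mu H$. At every point of every segment joining two samples,*

$$\lambda\le\frac2K\Big(1+\frac1H\Big). \tag{11}$$

*Proof.* The cost is 1-Lipschitz. If $\|t-u\|^2\ge1/m$, then $\|x-p\|-H\ge2KH\ge s+KH$, so

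$$f_o(At,y,s)=s+KH\qquad\text{whenever }\|t-u\|^2\ge1/m. \tag{12}$$

The vertices $(Ae_1,H,\pm KH)$ therefore show that $\gamma=\gamma_o=1$.

For $x\in T$, Lemma 6(i) gives

$$\|x-p\|^2\ge A^2\|t-u\|^2+\varphi(t)^2\ge H^2+(A^2-4H/\zeta)\|t-u\|^2\ge H^2 .$$

Thus $h\ge H$, and $0\le f_o(x)\le\|x-p\|-H$ on $X$. It follows that $\overline z(p)\ge\mu H$ and $\underline z(p)\le-\mu H$. Since $f_o(p)=-H$, also $\delta\ge H$.

Now let $x=(At,y,s)$ lie on a segment joining two samples, and put $g=\max\{0,\varphi(t)-y\}$. For any $a_-,a_+\in T$, passing to samples within distance $\eta$ gives

$$\lambda(x)\le\Big[f_o(a_-)-f_o(a_+)+\mu\|x-a_-\|+\mu\|x-a_+\|\Big]+2(\mu+1)\eta .$$

The last term is at most $2/(KH)$. It remains to make the bracket at most $2/K$.

1. If $\|t-u\|^2\le1/m$, then $g\le1/\Gamma$ by Lemma 6(ii). Take $a_-=a_+=(At,y+g,s)\in T$. The bracket equals $2\mu g\le2/K$.

2. Otherwise, $g\le1$ by Lemma 6(ii). Take $a_\pm=(At,y+g,s\pm Kg)$. These points lie in $T$, because $\varphi(t)\le y+g\le H$ and $|s\pm Kg|\le K(y+g)$. By (12), the bracket equals $-2Kg+2\mu\Gamma g=2g/K\le2/K$. ∎

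We can now solve Problem 1.

**Theorem 3.** *For all $\mu>1$, $D\ge1$ and $n\ge16$, each $F\in\{F_h,F_\lambda,F_\delta\}$ satisfies*

$$\frac{\Psi-C\log(2\Gamma)}{\sqrt{\mu^2-1}}\ \le\ F\ \le\ \frac{\Psi}{\sqrt{\mu^2-1}}+\frac C{\mu-1}.$$

*The same bounds hold if $\Lambda$ is defined as the maximum of $\lambda$ over all segments joining samples. Moreover, $F_h\ge F_\delta\ge1/(\mu-1)$.*

*Proof.* The upper bound follows from Theorem 2, and it remains valid when $\Lambda$ is increased. For the lower bound, take

$$m=\min\left\{D-1,\ \left\lfloor\frac{\log n}{C_1\log(2\Gamma\log\log n)}\right\rfloor\right\}.$$

Since $\log(2\Gamma\log\log n)\le2\log(2\Gamma)\cdot\log\log\log n$, we have

$$\log(m+1)\ge\Psi-C\log(2\Gamma). \tag{13}$$

If $m<38\Gamma^2$, then (13) makes the claimed lower bound nonpositive once $C$ is large enough.

Otherwise, use the instance of Section 6.1. It has dimension $m+1\le D$. Since $H\le\log m\le\log\log n$, it has at most $n$ samples by (10). By (11), $\varepsilon\le(1+1/H)/K$ under either definition of $\Lambda$. Lemma 7 then shows that all three ratios are at least

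$$\frac{KH}{1+1/H}\ge K(H-1).$$

Together with (9) and (13), this gives the lower bound.

For the last claim, take $\mathcal X=[-1,1]$, $X=\{-1,1\}$ and $f_o(x)=x-c(1-|x|)$ with $c>1$. Then $\varepsilon=\mu-1$, $\gamma_o=c+1$ and $\delta=c-1$. Let $c\to\infty$. ∎

**Remark 1.** The same construction shows that Theorem 1 is sharp for finite sets. Fix $\mu=2$ and let $D$ be large. Every midpoint of two samples is within $g+\eta\le1+1/H$ of $X$, while $d(p,X)\ge H\ge\ell(n)-C$. Rescale $X$ by $(1+1/H)^{-1}$ and compare with Theorem 1 for $R=1$. Among approximately convex subsets of Euclidean spaces with at most $n$ points, the largest Hausdorff distance to the convex hull is therefore $\ell(n)+O(1)$.

## 7. Conclusions and Further Work

The loss incurred by restricting Set Membership exploration to midpoints has been determined up to an additive term depending only on $\mu$. It is unbounded, but grows only doubly logarithmically with the number of samples, whatever the dimension. Searching whole segments leaves this worst-case law unchanged. The analysis also supplies a gap bound and a convergence rate from a quantity that SMGO already computes.

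Two questions remain open. First, the data of Section 6 are admissible initial data for SMGO, but we have not shown that a run started from the vertices alone can produce similar ones. Second, the term $1/(\mu-1)$ is necessary for the fill distance and the optimality gap, but we do not know whether it is necessary for $F_\lambda$ as $\mu\to1$ in a fixed dimension $D\ge2$.
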